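\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp computational thresholds for the recovery of block sparse signals under two hardness hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restricted isometry bound is usually called sharp when one particular algorithm fails beyond it. We determine two bounds that are sharp for all efficient algorithms, each under a hardness hypothesis. Let $K$ be the block sparsity, fix the ratio $N/K\geq1$, and put $\rho=1/\sqrt{K/N+1}$. For matrices with normalized blocks, exact recovery takes polynomial time when the lower block restricted isometry constant of order $K+N$ is below $\rho^2$. We prove that no polynomial time algorithm works under any larger constant, unless the $k$-clique problem has a randomized fixed-parameter algorithm. For the usual two-sided constant, we show that a branching form of block orthogonal multi-matching pursuit gives stable recovery in time $2^{O(K)}$ times a polynomial under any constant below $(1+\rho)/(3-\rho)$. No stable fixed-parameter algorithm works under any larger constant, assuming the average-case hardness of negatively spiked sparse principal component analysis. At order $2K$ the two thresholds are $1/2$ and $(7+4\sqrt2)/17=0.7445\ldots$.
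\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 94A12, 68Q17, 68Q27, 68W40

\section{Introduction}

Compressed sensing asks for a sparse vector $x\in\R^n$, given a sensing matrix $A\in\R^{m\times n}$ and the measurements
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $e$ is an unknown error. In the block setting, $x$ is divided into $l$ blocks $x[1],\ldots,x[l]$, and $A$ is divided into the corresponding column blocks $A[1],\ldots,A[l]$. The signal is block $K$-sparse if at most $K$ of its blocks are nonzero. Blocks of length one give ordinary sparsity.

Recovery guarantees are commonly stated through the block restricted isometry constant (block-RIC) $\delta_s$ of \cite{CT,EM}. This is the least number for which
\begin{equation}\label{rip}
(1-\delta_s)\|z\|_2^2\leq\|Az\|_2^2\leq(1+\delta_s)\|z\|_2^2
\end{equation}
holds for every block $s$-sparse $z$. A one-sided variant is used in the analysis of greedy methods and of heavy-tailed matrices \cite{Zhang,LM}. It replaces the upper inequality by the requirement that $A$ be \emph{normalized}, that is, $\|A[i]\|_2\leq1$ for all $i$. We write $\delta_s^-$ for the least constant in the lower inequality of \eqref{rip}.

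Throughout, $K$ and $N$ are positive integers, and
\begin{equation}\label{rho}
t=\frac{K+N}{K},\qquad \rho=\frac{1}{\sqrt{\frac KN+1}}=\sqrt{1-\frac1t}.
\end{equation}
Block orthogonal multi-matching pursuit (BOMMP) selects, in each iteration, the $N$ blocks that are most correlated with the residual. Chen and Ge \cite{CG} proved that its first selection contains a correct block if $\delta_{K+N}<\rho$, and that it recovers $x$ if $\delta_{NK+1}<\rho$. They also gave a matrix with block-RIC $\rho$ on which the first selection may fail. The same condition $\delta_{K+N}<\rho$ is sharp for $\ell_1$ minimization when $t\geq4/3$, by Cai and Zhang \cite{CZ}, and for mixed $\ell_2/\ell_1$ minimization \cite{LC}.

Each of these sharpness statements concerns a single algorithm. Exhaustive search over all $\binom lK$ supports succeeds whenever $\delta_{2K}^-<1$. This leaves the question of where recovery becomes impossible for \emph{every} efficient algorithm.

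Several lower bounds are related to this question. Sparse recovery is hard for general matrices \cite{Nat,FKT}. The restricted eigenvalue cannot be removed from the prediction error of efficient sparse estimators, under complexity assumptions \cite{ZWJ}. Closest to our subject, Lin, Mirrokni and Woodruff \cite{LMW} use a small-set expansion hypothesis to rule out a sublinear power of the restricted condition number in the sparsity of efficient least squares approximations. These results concern orders of magnitude, and they do not locate a threshold for the isometry constant. The hardness of certifying \eqref{rip}, studied for example in \cite{DKWB}, is a different problem, since here the isometry bound is promised.

In this paper we locate the threshold for both constants when $N\geq K$. The lower bounds use the following hypotheses, one each.

\begin{itemize}
\item[(H1)] No randomized algorithm decides whether a graph with $\nu$ vertices has a $k$-clique in time $\varphi(k)\nu^{O(1)}$, for any computable function $\varphi$.
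\item[(H2)] Fix any $C,c>0$ and $\sigma\in(0,1)$, and then any sufficiently large $K$. Let $T\subseteq\{1,\ldots,l\}$ be a uniformly random set of size $K$, and let $x=K^{-1/2}\one_T$. Given $\lceil CK\log l\rceil$ independent samples from $\mathcal N(0,I_l-(1-\sigma^2)xx')$, no randomized algorithm running in time $O(l^c)$ finds $\hat x$ with $\|\hat x-x\|_2\leq1/2$ with probability at least $1/2$ for all large $l$.
\end{itemize}

Hypothesis (H1) is a standard worst-case assumption. It is the randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$, and it follows from the randomized exponential time hypothesis \cite{CHKX}. Hypothesis (H2) is an average-case assumption. It is the fixed-$K$ form of the conjecture that efficient algorithms for negatively spiked sparse principal component analysis need a number of samples quadratic in $K$. Versions of that conjecture appear in \cite{BB,DKWB,BDT,KKMR}, and Remark \ref{lowdeg} gives evidence for the form used here.

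Our first result concerns normalized matrices in the noiseless case. Under (H1), the exact threshold for recovery in polynomial time is
\begin{equation}\label{th1}
\delta^-_{K+N}=\rho^2=\frac{1}{\frac KN+1}.
\end{equation}
Mixed $\ell_2/\ell_1$ minimization succeeds below this value (Theorem \ref{the1}), by a known argument \cite{Oli,LM}. The new part is that every polynomial time algorithm fails under any larger constant (Theorem \ref{the2}). At order $2K$, for instance, the solution is unique for all $\delta_{2K}^-<1$, but efficient recovery stops at $1/2$.

Our second result concerns the two-sided constant in the noise case. Call an algorithm \emph{fixed-parameter} if its running time is a function of $K$ times a fixed polynomial in the input size. This includes all polynomial time algorithms and excludes exhaustive search. Under (H2), the exact threshold for stable fixed-parameter recovery is
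\begin{equation}\label{th2}
\delta_{K+N}=\delta^*:=\frac{1+\rho}{3-\rho}=\rho+\frac{(1-\rho)^2}{3-\rho}.
\end{equation}
Below this value the algorithm in Table 1 succeeds after $2^{O(K)}$ least squares computations (Theorem \ref{the3}). This part needs no hypothesis. The algorithm combines the identification step of the BOMMP with a tree search, in the manner of multipath matching pursuit \cite{KWS}. The matching lower bound is Theorem \ref{the4}.

Both lower bounds hold for every fixed block length, including one. We do not treat equality in \eqref{th1} or \eqref{th2}. The algorithm in Table 1 takes polynomial time when $K=O(\log n)$. For unrestricted $K$ we do not determine the two-sided threshold for stable recovery in polynomial time. We show only that, under (H2), it lies in $[\rho,\delta^*]$. At order $2K$ this interval is $[0.7071\ldots,0.7445\ldots]$.

\begin{center}
TABLE 1

The branching BOMMP algorithm
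\medskip

\begin{tabular}{p{0.13\textwidth}p{0.78\textwidth}}
\hline
\textbf{Input} & $y$, $A$, the block sparsity $K$, and a positive integer $R$.\\
\textbf{Initialize} & a tree whose root is the index set $\Lambda=\varnothing$.\\
\hline
\textbf{At node $\Lambda$} & (Estimation) Compute the least squares solution $\hat x^\Lambda$ supported on the blocks in $\Lambda$, and the residual $r^\Lambda=y-A\hat x^\Lambda$.\\
& (Identification) Rank the indices $i\notin\Lambda$ by decreasing $\|A'[i]r^\Lambda\|_2$, breaking ties arbitrarily.\\
& (Branching) For each $1\leq j\leq K-|\Lambda|$, and each set $\Gamma$ of $j$ indices among the first $(R+1)j$, create the child $\Lambda\cup\Gamma$.\\
\textbf{Output} & the estimate $\hat x^\Lambda$ with the smallest residual in the tree.\\
\hline
\end{tabular}
\end{center}

Section \ref{sec2} fixes the notation and collects four lemmas. Section \ref{sec3} contains the theorems and their proofs.

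\section{Notations and lemmas}\label{sec2}

A prime denotes transposition, $\one_T$ is the indicator vector of $T$, and $\one$ is the all-ones vector. We write $\|z\|_{2,1}=\sum_i\|z[i]\|_2$. For a set $\Gamma$ of block indices, $z_\Gamma$ is obtained from $z$ by setting the blocks outside $\Gamma$ to zero. The orthogonal projection onto the complement of the span of the column blocks $A[i]$, $i\in\Gamma$, is $P_\Gamma^\perp$.

In statements about running time, the input is rational, and the rational number $t\geq2$ and the isometry bound $\delta$ are fixed. The sparsity $K$ is part of the input and ranges over the integers for which $tK$ is an integer. A randomized algorithm must succeed with probability at least $2/3$ on every input that satisfies the stated promise.

For any matrix $A$ with columns $A_i$, the matrix with blocks $A_i\otimes I_d$ has the same block norms and the same constants $\delta_s$ and $\delta_s^-$. This device is also used in \cite{CG}. Tensoring $x$ and $y$ with a coordinate vector of $\R^d$, we see that it suffices to prove the lower bounds for blocks of length one.

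The first lemma is standard.

\begin{lem}\label{proj}
Let $z$ vanish on the blocks in $\Lambda$ and have $j$ nonzero blocks. If $j\leq s$, then $\|P_\Lambda^\perp Az\|_2^2\leq(1+\delta_s)\|z\|_2^2$. If $j+|\Lambda|\leq s$ and $\delta_s<1$, then $\|P_\Lambda^\perp Az\|_2^2\geq(1-\delta_s)\|z\|_2^2$.
\end{lem}
\begin{proof}
The first bound holds because $P_\Lambda^\perp$ is a contraction. For the second, write $P_\Lambda^\perp Az=A(z-w)$ with $w$ supported on $\Lambda$, and apply \eqref{rip}.
\end{proof}

The next lemma is Maurey's empirical method. For $f\neq0$, let $\xi$ be the random vector that equals $\|f\|_{2,1}f_{\{i\}}/\|f[i]\|_2$ with probability $\|f[i]\|_2/\|f\|_{2,1}$. Let $f^{(p)}$ be the average of $p$ independent copies of $\xi$. It is block $p$-sparse, and its block support lies in that of $f$. For $f=0$ put $\xi=f^{(p)}=0$.

\begin{lem}\label{maurey}
For every matrix $B$, vector $z$ and real number $\theta$,
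\[
\E\|B(z+\theta f^{(p)})\|_2^2=\|B(z+\theta f)\|_2^2+\frac{\theta^2}{p}V_B,
\]
where $V_B=\E\|B\xi\|_2^2-\|Bf\|_2^2$. Moreover $V_I=\|f\|_{2,1}^2-\|f\|_2^2$, and $V_B\leq\|f\|_{2,1}^2$ if $B$ is normalized.
\end{lem}
\begin{proof}
We have $\E\xi=f$ and $\|\xi\|_2=\|f\|_{2,1}$, and the variances of independent vectors add.
\end{proof}

The remaining two lemmas prepare the reduction from the clique problem. The first provides evaluation points at which polynomials rarely collide.

\begin{lem}\label{points}
Let $k\geq2$ and $J\geq4$, and let $q\geq J^7$ be prime. There are distinct $g_1,\ldots,g_J\in\F_q$ with the following property. Let $Y$ be any set of univariate polynomials of degree less than $k$ with coefficients in a finite-dimensional vector space over $\F_q$. Then there are at most $2k|Y|$ indices $w$ such that two members of $Y$ agree at $g_w$. The points can be computed in time depending only on $k$, $J$ and $q$.
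\end{lem}
\begin{proof}
Only the sizes $r=|Y|$ with $2\leq r<J/(2k)$ need attention. Since $r^2<q$, a random linear functional on the coefficient space keeps the members of $Y$ distinct with positive probability. So it suffices to consider coefficients in $\F_q$.

Choose the $g_w$ independently and uniformly. There are at most $q^{kr}$ sets $Y$ of size $r$. For each of them, at most $kr^2\leq J^2$ field elements are points where two members agree. The probability that at least $2kr$ of the $g_w$ are such points is at most $(J^3/q)^{2kr}$. Including the event that two of the $g_w$ coincide, the probability of failure is at most
\[
\frac{J^2}{q}+\sum_{r\geq2}\Big(\frac{J^6}{q}\Big)^{kr}<1.
\]
Hence suitable points exist, and exhaustive search finds them.
\end{proof}

The last lemma is an isolation argument in the style of Valiant and Vazirani \cite{VV}.

\begin{lem}\label{isolate}
Consider a $k$-partite graph whose classes have at most $\nu\geq2$ vertices each. One can delete vertices at random, in polynomial time, so that if the graph has a $k$-clique, then exactly one $k$-clique remains with probability at least $(8\lceil\log_2\nu\rceil+8)^{-k}$.
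\end{lem}
\begin{proof}
Treat the classes in turn. For each class choose $b$ uniformly from $\{1,\ldots,\lceil\log_2\nu\rceil+1\}$, and keep each of its vertices independently with probability $2^{-b}$. Suppose that $p\geq1$ vertices of this class lie on cliques that have survived so far. One value of $b$ satisfies $1/4<p2^{-b}\leq1/2$. For this value, exactly one of the $p$ vertices is kept with probability $p2^{-b}(1-2^{-b})^{p-1}\geq1/8$. If this happens in every class, exactly one clique remains.
\end{proof}

\section{Main results}\label{sec3}

\subsection{Noiseless case}

We begin with the sufficiency of the one-sided condition. The proof follows the use of Maurey's method in \cite{Oli,LM}, and it is included because the exact constant matters.

\begin{thm}\label{the1}
Suppose that $A$ is normalized and
\[
\delta^-_{K+N}\leq\delta<\frac{1}{\frac KN+1}.
\]
Then every block $K$-sparse signal $x$ is the unique minimizer of $\|z\|_{2,1}$ subject to $Az=Ax$. For fixed $t$ and $\delta$, it can be computed from $A$, $Ax$ and $K$ in polynomial time.
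\end{thm}
\begin{proof}
Let $T$ be the block support of $x$, let $Aw=0$, and put $f=w_{T^c}$. The vector $w_T+f^{(N)}$ is block $(K+N)$-sparse. Taking expectations in the lower isometry inequality and using Lemma \ref{maurey}, we get
\[
(1-\delta)\Big(\|w_T\|_2^2+\frac{\|f\|_{2,1}^2}{N}\Big)\leq\frac{\|f\|_{2,1}^2}{N}.
\]
Hence $\|w_T\|_{2,1}\leq\sqrt K\|w_T\|_2\leq\gamma\|f\|_{2,1}$, where $\gamma^2=K\delta/(N(1-\delta))<1$. It follows that
\begin{equation}\label{growth}
\|x+w\|_{2,1}-\|x\|_{2,1}\geq\|f\|_{2,1}-\|w_T\|_{2,1}\geq\frac{1-\gamma}{1+\gamma}\|w\|_{2,1}.
\end{equation}
This proves uniqueness. It also shows that the columns belonging to $T$ are independent, so $x$ has polynomial bit length by Cramer's rule. The ellipsoid method solves the convex program to exponentially small error in polynomial time. By \eqref{growth}, the $K$ largest blocks of such an approximate solution include $T$. The corresponding columns are again independent, and solving the linear system on them gives $x$.
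\end{proof}

Next we show that no polynomial time algorithm can improve this constant.

\begin{thm}\label{the2}
Assume \textup{(H1)}. Fix a block length $d\geq1$, a rational ratio $N/K\geq1$, and a constant
\[
\delta>\frac{1}{\frac KN+1}.
\]
Then no randomized polynomial time algorithm recovers every block $K$-sparse signal $x$ from $A$, $y=Ax$ and $K$ for all normalized matrices $A$ with $\delta^-_{K+N}\leq\delta$.
\end{thm}

The difficulty is that the reduction must guarantee the isometry bound on every support without knowing the solution. We therefore first turn a graph with a unique clique into a subspace with only one sparse direction.

\begin{lem}\label{space}
Let $k\geq2$ and let $\tau\in(0,1)$ be rational. There is a computable integer $J=J(k,\tau)$ with the following property. From a $k$-partite graph whose classes have at most $\nu$ vertices, one can construct a rational subspace $U\subseteq\R^{n_0}$ in time $\varphi(k,\tau)\nu^{O(1)}$, with $\varphi$ computable. If the graph has exactly one $k$-clique, then there is a set $T$ of $J$ coordinates, from which the clique can be read off, such that $\one_T\in U$ and
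\begin{equation}\label{spread}
\min_{\lambda\in\R}\|u-\lambda\one_T\|_2\leq\frac{\tau}{\sqrt J}\|u\|_1\qquad\text{for all }u\in U.
\end{equation}
\end{lem}

The construction draws on three earlier ideas. Encoding a clique by an error-correcting code is used by Lin \cite{Lin}. The near-transitivity of agreement between planes is due to Raz and Safra \cite{RS}. The passage from expansion to an $\ell_1$ estimate in Step 3 follows Berinde et al.\ \cite{BGIKS}.

\begin{proof}[Proof of Lemma \ref{space}]
Put
\[
h=\lceil15k^2/\tau^2\rceil,\qquad H=2kh^2,\qquad J=\binom k2\,2^{3H}.
\]
Choose a prime $q\in[J^7,2J^7]$ and points $g_1,\ldots,g_J$ as in Lemma \ref{points}. Let $p$ be the least positive integer with $q^{pk^2}\geq\nu$. In this construction, polynomials have coefficients in $\F_q^p$ and degree less than $k$ in each variable.

There are $q^{pk^2}$ bivariate polynomials, so we may identify the vertices of each class with distinct ones. By interpolation, a choice of one vertex from each class corresponds to a unique trivariate polynomial $F$ whose slices $F(1,\cdot,\cdot),\ldots,F(k,\cdot,\cdot)$ are the chosen vertices.

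Assign to each $v\in\{1,\ldots,J\}$ a pair $\{i_v,j_v\}$ of distinct classes, using every pair equally often. Let $\Omega_v\subseteq\F_q^3$ be the union of the planes
\[
X_1=g_v,\qquad X_2=g_v,\qquad X_3=g_v,\qquad X_1=i_v,\qquad X_1=j_v.
\]
A \emph{label} is a pair $(v,F|_{\Omega_v})$, where $F(i_v,\cdot,\cdot)$ and $F(j_v,\cdot,\cdot)$ are adjacent vertices of the classes $i_v$ and $j_v$. The labels with first entry $v$ form \emph{group} $v$. The labels will be the coordinates of $\R^{n_0}$. The restrictions to $\Omega_v$ form a vector space with at most $q^{5pk^2}$ elements. Hence $n_0\leq Jq^{5k^2}\nu^5$, and the labels can be listed in the stated time.

For $u\in\R^{n_0}$ and a trivariate polynomial $F$, let $\mu_{vw}(F)$ be the sum of $u(a)$ over the labels $a$ in group $v$ that agree with $F$ on $\Omega_v\cap\Omega_w$. Define
\[
U=\{u\in\R^{n_0}:\ \mu_{vw}(F)=\mu_{wv}(F)\text{ for all }v,w,F\}.
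\]
An equation here depends only on $v$, $w$ and the restriction of $F$ to $\Omega_v\cap\Omega_w$. It is trivial unless some label has this restriction. So at most $Jn_0$ equations are needed.

Suppose from now on that the graph has exactly one clique, with polynomial $F^*$. Let $T$ consist of the $J$ labels $(v,F^*|_{\Omega_v})$. Then $\one_T\in U$, and these labels display the clique.

Call two labels \emph{compatible} if they agree on the intersection of their domains. Call the classes of labels in group $v$ that have the same restriction to $\Omega_v\cap\Omega_w$ the \emph{$w$-buckets} of that group. We need three facts.

\medskip
\noindent(a) \emph{If two polynomials differ somewhere on $\Omega_v\cap\Omega_{v'}$, where $v=v'$ is allowed, then they agree on $\Omega_v\cap\Omega_{v'}\cap\Omega_w$ for fewer than $k$ indices $w$.}

The set $\Omega_v\cap\Omega_{v'}$ is a union of axis-parallel lines. The difference is nonzero on one of them, so it has fewer than $k$ zeros there. The point of this line with free coordinate $g_w$ lies in $\Omega_w$.

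\medskip
\noindent(b) \emph{Any family of at least $k$ pairwise compatible labels consists of restrictions of one polynomial.}

The labels lie in distinct groups. Take $k$ of them, in groups $v_1,\ldots,v_k$, and let $F$ interpolate them on the planes $X_1=g_{v_i}$. Consider any label of the family, say in group $w$. It agrees with $F$ on $k$ parallel lines in each of the planes $X_2=g_w$ and $X_3=g_w$, and hence on both planes. In particular, the $k$ chosen labels agree with $F$ on their planes $X_2=g_{v_i}$. These meet every plane $X_1=\mathrm{const}$ in $k$ parallel lines, which gives agreement on the rest of $\Omega_w$.

\medskip
\noindent(c) \emph{Let $Z$ be a nonempty set of labels in one group, and let $b_w(Z)$ be the number of $w$-buckets that meet $Z$. Then}
\begin{equation}\label{expand}
\sum_{w=1}^J\big(|Z|-b_w(Z)\big)\leq8k|Z|^{3/2}.
\end{equation}

Represent a label in group $v$ by the tuple of its restrictions to all axis-parallel lines in $\Omega_v$, each parametrized by its free coordinate. Distinct labels give distinct vector-valued univariate polynomials of degree less than $k$. Two labels in the same $w$-bucket give the same value at $g_w$.

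Form $Y\subseteq Z$ by keeping each label independently with probability $|Z|^{-1/2}$. Put $\ell_w=|Z|-b_w(Z)$. The set $Z$ contains at least $\ell_w/2$ disjoint pairs that each lie in a $w$-bucket. So $Y$ contains such a pair with probability at least $1-\exp(-\ell_w/(2|Z|))\geq\ell_w/(4|Z|)$. By Lemma \ref{points}, the sum of these probabilities is at most $2k\,\E|Y|=2k|Z|^{1/2}$. This proves \eqref{expand}.

\medskip
We now prove \eqref{spread}. Let $u\in U$ with $\|u\|_1=J$, and let $m_v$ be the $\ell_1$ norm of $u$ on group $v$. Call the group \emph{light} if $m_v\leq h$, and \emph{heavy} otherwise. There are at most $J/h$ heavy groups. The set $\G$ of light groups therefore has $|\G|\geq J/2$, and the average of $m_v$ over $\G$ is at most $1$.

Put $\lambda_v(F)=\mu_{vv}(F)$. This is the value of $u$ at $(v,F|_{\Omega_v})$ if that pair is a label, and it is zero otherwise. By (a),
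\begin{equation}\label{local}
\sum_{w=1}^J|\mu_{vw}(F)-\lambda_v(F)|\leq km_v.
\end{equation}
We have $|\mu_{vw}(F)|=|\mu_{wv}(F)|\leq m_w$. Averaging over $w\in\G$ gives $|\lambda_v(F)|\leq1+2km_v/J$, so
\begin{equation}\label{sup}
\|u\|_\infty\leq3k.
\end{equation}
Using \eqref{local} for both $v$ and $w$, we also obtain
\begin{equation}\label{const}
\sum_{v\in V}\sum_{w\in W}|\lambda_v(F)-\lambda_w(F)|\leq kh(|V|+|W|)\qquad(V,W\subseteq\G).
\end{equation}

Call a label $a$ \emph{large} if $|u(a)|>1/h$. The labels that are not large contribute at most $J/h$ to $\|u\|_2^2$. The rest of the estimate has three steps.

\medskip
\noindent\emph{Step 1: large labels outside $T$ in light groups.} Let $\mathcal L$ be the set of these labels. For $a\in\mathcal L$, let $\mathcal C(a)$ be the set of labels in light groups that are compatible with $a$. Give every label $b$ the weight $|u(b)|$. By \eqref{local} and the equations of $U$, the set $\mathcal C(a)$ has weight at least $|\G|/h-kh\geq J/(4h)$. If $a$ and $a'$ are incompatible, then by (a) the set $\mathcal C(a)\cap\mathcal C(a')$ meets fewer than $k$ groups, so its weight is at most $kh$.

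If $\mathcal L$ contained $8h$ pairwise incompatible labels, the union of their sets $\mathcal C(a)$ would have weight at least $2J-32kh^3>J$. This is impossible.

Suppose that $\mathcal L$ contained $H$ pairwise compatible labels. By (b) they are restrictions of one polynomial $F$, and $F\neq F^*$ because they lie outside $T$. Thus $|\lambda_v(F)|>1/h$ on a set $V$ of $H$ light groups. Since the clique is unique, some pair of slices of $F$ is not a pair of adjacent vertices. Hence $\lambda_w(F)=0$ for at least $J/\binom k2$ groups. At least $J/k^2\geq H$ of these are light, because $h\geq k^2$. Let $W$ consist of $H$ of them. Then \eqref{const} gives $H^2/h<2khH$, which contradicts the definition of $H$.

Ramsey's theorem now yields $|\mathcal L|\leq2^{H+8h}$. By \eqref{sup},
\begin{equation}\label{s1}
\sum_{a\in\mathcal L}u(a)^2\leq9k^2\,2^{H+8h}\leq J/h.
\end{equation}

\noindent\emph{Step 2: the labels of $T$ in light groups.} Let $\lambda$ be the average of $\lambda_v(F^*)$ over $\G$, so that $|\lambda|\leq1$. By \eqref{sup} and \eqref{const},
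\begin{equation}\label{s2}
\sum_{v\in\G}(\lambda_v(F^*)-\lambda)^2=\frac{1}{2|\G|}\sum_{v,w\in\G}(\lambda_v(F^*)-\lambda_w(F^*))^2\leq6k^2h\leq J/h.
\end{equation}

\noindent\emph{Step 3: large labels in heavy groups.} Let $v$ be a heavy group whose set $Z$ of large labels is nonempty. Then $|Z|\leq hm_v\leq hJ$. For each $w$, choose a representative from $Z$ in every $w$-bucket that meets $Z$. Let $D_w$ be the set of all other labels in those buckets. By the equations of $U$, the absolute values of the bucket sums add up to at most $m_w$. Hence
\[
m_w\geq\sum_{a\in Z}|u(a)|-2\sum_{a\in D_w}|u(a)|.
\]
Let $c(a)$ be the number of indices $w$ with $a\in D_w$. Averaging over $w\in\G$, we get
\begin{equation}\label{bucket}
\sum_{a\in Z}|u(a)|\leq1+\frac4J\sum_ac(a)|u(a)|.
\end{equation}
If $Y$ is a set of at most $|Z|$ labels in group $v$, then $|Y\cap D_w|\leq|Z\cup Y|-b_w(Z\cup Y)$. So \eqref{expand} gives $\sum_{a\in Y}c(a)\leq24k|Z|^{3/2}$.

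Order the group by decreasing $|u(a)|$ and cut it into consecutive pieces of size $|Z|$, the last of which may be smaller. On the first piece, $|u|$ is at most $3k$. On each later piece, it is at most its average over the preceding piece. Therefore
\[
\sum_ac(a)|u(a)|\leq24k|Z|^{3/2}\Big(3k+\frac{m_v}{|Z|}\Big)\leq96k^2h^{3/2}\sqrt J\,m_v\leq\frac{Jm_v}{4h}.
\]
Since $m_v>h$, the right side of \eqref{bucket} is at most $2m_v/h$. Summing over the heavy groups and using \eqref{sup}, we find that their large labels contribute at most $6kJ/h$ to $\|u\|_2^2$.

\medskip
Finally, use $(u(a)-\lambda)^2\leq2u(a)^2+2$ on the at most $J/h$ labels of $T$ in heavy groups. Together with \eqref{s1}, \eqref{s2}, Step 3 and the bound for labels that are not large, this gives
\[
\|u-\lambda\one_T\|_2^2\leq(12k+6)\frac Jh\leq\tau^2J,
\]
which is \eqref{spread}.
\end{proof}

We can now build the sensing matrix. Each coordinate is repeated many times. This allows the equations of $U$ to be enforced with a large weight while the columns remain normalized.

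\begin{proof}[Proof of Theorem \ref{the2}]
As explained in Section \ref{sec2}, we may take $d=1$. Since $\delta>\rho^2$, there is a rational $\tau\in(0,1)$ with
\begin{equation}\label{tau}
\frac{1-(\rho+\tau)^2-9t\tau^2}{(1+\tau)^2}\geq1-\delta.
\end{equation}
Take a $k$-partite graph with exactly one $k$-clique, and let $U$, $T$, $J$ and $n_0$ be as in Lemma \ref{space}. Put $M=\lceil n_0/\tau\rceil$. Let $Q$ be the least perfect square with $Q\geq M^2/\tau$ for which $tQ$ is an integer, and put $K=QJ$.

For a vector $z=(z(a,i))$ with $1\leq a\leq n_0$ and $1\leq i\leq Q$, write $\bar z(a)=Q^{-1}\sum_iz(a,i)$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. Define
\[
A_0z=\Big(\big(z(a,i)-\bar z(a)\big)_{a,i},\ \ M\sqrt Q\,\Pi\bar z,\ \ M\sqrt Q\,\one'\bar z\Big),\qquad A=\frac{A_0}{1+\tau}.
\]
The matrix $A$ is rational. Each column of $A_0$ has squared norm at most $1+2M^2/Q\leq(1+\tau)^2$, so $A$ is normalized. Let $x$ be the indicator vector of $T\times\{1,\ldots,Q\}$. It is $K$-sparse, and
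\[
y=Ax=\frac{1}{1+\tau}\big(0,\,0,\,M\sqrt Q\,J\big)
\]
can be written down without knowing $T$.

We claim that $\delta^-_{tK}\leq\delta$. Let $z$ be $tK$-sparse with $\|z\|_2^2=K$. By \eqref{tau}, it suffices to prove that
\begin{equation}\label{goal}
\|A_0z\|_2^2\geq K\big(1-(\rho+\tau)^2-9t\tau^2\big).
\end{equation}
We may assume that $\|A_0z\|_2^2\leq K$. Then $\|\Pi\bar z\|_2$ and $|\one'\bar z|$ are both at most $\sqrt J/M$. Also $\|\bar z\|_1\leq\|z\|_1/Q\leq\sqrt t\,J$. So the vector $u=\bar z-\Pi\bar z\in U$ satisfies
\[
\|u\|_1\leq\sqrt t\,J+\sqrt{n_0J}/M\leq2\sqrt t\,J.
\]
By \eqref{spread}, the distance from $\bar z$ to the line through $\one_T$ is at most $3\tau\sqrt{tJ}$. If $\lambda$ denotes the average of $\bar z$ over $T$, this means that
\begin{equation}\label{zbar}
\|\bar z\|_2^2\leq J(\lambda^2+9t\tau^2).
\end{equation}

Next we show that $|\lambda|\leq\rho+\tau$. We may assume that $|\lambda|>\tau$. The entries of $z$ on the support of $x$ sum to $\lambda K$, and all its entries sum to at most $\tau K$ in absolute value. Hence the sums on and off the support of $x$ both have absolute value at least $(|\lambda|-\tau)K$. Suppose that $z$ has $j$ nonzero entries on the support of $x$. Then $1\leq j\leq K\leq tK/2$, and the Cauchy--Schwarz inequality gives
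\[
K\geq(|\lambda|-\tau)^2K^2\Big(\frac1j+\frac{1}{tK-j}\Big)\geq(|\lambda|-\tau)^2K^2\Big(\frac1K+\frac1N\Big)=\frac{(|\lambda|-\tau)^2K}{\rho^2}.
\]
Thus $|\lambda|\leq\rho+\tau$. The first component of $A_0z$ has squared norm $K-Q\|\bar z\|_2^2$, so \eqref{zbar} implies \eqref{goal}. This proves the claim.

Suppose now that a polynomial time recovery algorithm existed. Given a graph with $\nu$ vertices, form a $k$-partite graph on $k$ copies of its vertex set, joining vertices in different copies when they are adjacent in the original graph. Apply Lemma \ref{isolate} and construct $(A,y,K)$ as above. Run the algorithm up to its time bound, and check whether its output describes a clique. One trial takes time $\varphi(k)\nu^{O(1)}$ for a computable $\varphi$. If a clique exists, the trial finds one with probability at least $\frac23(8\lceil\log_2\nu\rceil+8)^{-k}$. The reciprocal of this probability is at most a computable function of $k$ times $\nu$. Repeating the trial therefore contradicts (H1).
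\end{proof}

\subsection{Noise case}

In this subsection we turn to the two-sided block-RIC and to the number $\delta^*=(1+\rho)/(3-\rho)$. In \cite{CG}, the number of selected blocks is tied to the order of the block-RIC. The gain from $\rho$ to $\delta^*$ comes from examining a longer list while keeping the order fixed.

\begin{thm}\label{the3}
Let $N\geq K$, and suppose that
\[
\delta_{K+N}\leq\delta<\delta^*.
\]
Put $\eta=1-\delta/\delta^*$ and $R=\lceil2/\eta\rceil$. For every block $K$-sparse signal $x$ and every error $e$ in \eqref{model}, the algorithm in Table 1 visits at most $(22/\eta)^K$ nodes, and its output satisfies
\[
\|\hat x-x\|_2\leq\frac{2+2\sqrt{t/\eta}}{\sqrt{1-\delta}}\,\|e\|_2.
\]
In particular, $\hat x=x$ when $e=0$.
\end{thm}
\begin{proof}
A node has at most $\binom{(R+1)j}{j}\leq(\mathrm e(R+1))^j$ children that add $j$ indices, and an integer $i\geq1$ has $2^{i-1}$ compositions. So the tree has at most $(2\mathrm e(R+1))^K\leq(22/\eta)^K$ nodes.

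Let $T$ be the block support of $x$. Starting from the root, pass to a child contained in $T$ for as long as there is one. Let $\Lambda\subseteq T$ be the last node reached. Put $z=x_{T\setminus\Lambda}$, $B=P_\Lambda^\perp A$ and $r=r^\Lambda=Bz+P_\Lambda^\perp e$. We claim that
\begin{equation}\label{stop}
\|z\|_2^2\leq\frac{2t}{\eta}\|e\|_2^2.
\end{equation}

We may assume that $z\neq0$. For each $1\leq j\leq|T\setminus\Lambda|$, the first $(R+1)j$ ranked indices include fewer than $j$ members of $T$. So the $j$th member of $T\setminus\Lambda$ in the ranking is preceded by at least $Rj$ indices outside $T$. Hence we can assign to the indices $i\in T\setminus\Lambda$ disjoint sets $W_i\subseteq T^c$ of size $R$ such that
\[
\|A'[i']r\|_2\geq\|A'[i]r\|_2\qquad(i'\in W_i).
\]
For $i'\in W_i$, let $f[i']$ have norm $\|x[i]\|_2/R$ and the direction of $A'[i']r$, or any direction if that vector is zero. Let all other blocks of $f$ be zero. Then
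\begin{equation}\label{f}
\|f\|_{2,1}=\|z\|_{2,1}\leq\sqrt K\|z\|_2,\qquad\|f\|_2^2=\frac{\|z\|_2^2}{R},\qquad\langle Bf,r\rangle\geq\langle Bz,r\rangle.
\end{equation}

Put $\theta=\rho/(1+\rho)$, which is less than $1/2$. This choice makes two sampling variances equal:
\[
\omega:=\frac{\theta^2}{N}=\frac{(1-\theta)^2}{K+N}=\frac1K\cdot\frac{1-\rho}{1+\rho}.
\]
Apply the lower bound of Lemma \ref{proj} to $z-\theta f^{(N)}$, and the upper bound to $(1-\theta)f^{(K+N)}$. Since $z$ and $f$ have disjoint supports, Lemma \ref{maurey} gives
\begin{align*}
\|Bz-\theta Bf\|_2^2+\omega V_B&\geq(1-\delta)\big(\|z\|_2^2+\omega V_I\big),\\
(1-\theta)^2\|Bf\|_2^2+\omega V_B&\leq(1+\delta)\big((1-\theta)^2\|f\|_2^2+\omega V_I\big).
\end{align*}
The term $\omega V_B$ cancels on subtraction. We have $V_I\leq K\|z\|_2^2$ and $1-\delta-2\delta\omega K=\eta$. Also $(1+\delta)(1-\theta)^2\leq1$, because $\rho\geq1/\sqrt2$. Therefore
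\begin{equation}\label{low}
\|Bz-\theta Bf\|_2^2-(1-\theta)^2\|Bf\|_2^2\geq\Big(\eta-\frac1R\Big)\|z\|_2^2\geq\frac\eta2\|z\|_2^2.
\end{equation}

Now put $w=B(f-z)$. The last inequality in \eqref{f} gives $\langle w,Bz\rangle\geq-\|w\|_2\|e\|_2$. So the left side of \eqref{low} equals
\begin{align*}
-2(1-\theta)\langle w,Bz\rangle-(1-2\theta)\|w\|_2^2&\leq2(1-\theta)\|w\|_2\|e\|_2-(1-2\theta)\|w\|_2^2\\
&\leq\frac{(1-\theta)^2}{1-2\theta}\|e\|_2^2=t\|e\|_2^2.
\end{align*}
This proves \eqref{stop}.

It follows that $\|r\|_2\leq\sqrt2\|z\|_2+\|e\|_2\leq(1+2\sqrt{t/\eta})\|e\|_2$. The residual of the output is no larger, so $\|A(\hat x-x)\|_2\leq(2+2\sqrt{t/\eta})\|e\|_2$. Since $\hat x-x$ is block $2K$-sparse and $2K\leq K+N$, the lower inequality in \eqref{rip} completes the proof.
\end{proof}

Next we prove that $\delta^*$ cannot be increased. Call an algorithm \emph{stable} for a class of matrices if there is a constant $C_0\geq1$ with the following property. Given $K$, a matrix $A$ in the class, a number $\varepsilon$, and $y=Ax+e$ with $x$ block $K$-sparse and $\|e\|_2\leq\varepsilon$, it returns $\hat x$ with $\|\hat x-x\|_2\leq C_0\varepsilon$.

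\begin{thm}\label{the4}
Assume \textup{(H2)}. Fix a block length $d\geq1$, a rational ratio $N/K\geq1$, and a constant $\delta>\delta^*$. Then no randomized fixed-parameter algorithm, and in particular no polynomial time algorithm, is stable for the class of matrices with $\delta_{K+N}\leq\delta$.
\end{thm}

To prove this, we first examine the matrix
\[
\Phi=I_l-xx'+\frac{1}{K+N}\one\one',\qquad x=K^{-1/2}\one_T,\quad|T|=K,\quad l\geq K+N.
\]
Consider vectors that are constant on $T$ and supported on $T$ and $N$ further coordinates. On such vectors, $\Phi$ has the same quadratic form as the Gram matrix of the extremal example in \cite{CG}. Here every choice of the further coordinates plays the same role. We claim that
\begin{equation}\label{phi}
(1-\rho)\|z\|_2^2\leq z'\Phi z\qquad\text{for every $(K+N)$-sparse $z$.}
\end{equation}

Let $S$ be a set of $K+N$ coordinates, and put $\gamma=|S\cap T|/K$. The principal submatrix of $\Phi-I_l$ on $S$ has rank at most two, and its nonzero eigenvalues are roots of
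\[
\psi(\mu)=\mu^2-(1-\gamma)\mu-\gamma+\gamma^2/t.
\]
Since $\rho^2=1-1/t$ and $t\geq2$,
\[
\psi(-\rho)=(1-\gamma)\Big(1+\rho-\frac{1+\gamma}{t}\Big)\geq0.
\]
The point $-\rho$ lies to the left of the vertex of $\psi$. So both roots are at least $-\rho$, which proves \eqref{phi}.

\begin{proof}[Proof of Theorem \ref{the4}]
Again we may take $d=1$. Suppose that a stable fixed-parameter algorithm exists, with constant $C_0$. Put $\sigma=1/(4C_0)$, and let $x$ be as in (H2). Let $G$ be the matrix whose rows are $m=\lceil CK\log l\rceil$ samples from $\mathcal N(0,\Sigma)$ divided by $\sqrt m$, where $\Sigma=I_l-(1-\sigma^2)xx'$. Define
\[
A=\sqrt{\frac{2}{3-\rho}}\begin{pmatrix}G\\ \one'/\sqrt{K+N}\end{pmatrix},\qquad
y=\sqrt{\frac{2}{3-\rho}}\begin{pmatrix}0\\ 1/\sqrt t\end{pmatrix}.
\]
Neither definition uses $T$. The last entries of $y$ and $Ax$ agree, so $\|y-Ax\|_2\leq\|Gx\|_2$. As $l\to\infty$, the right side converges in probability to $\sigma$.

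Choose $\tau\in(0,1)$ with $\delta^*+2\tau<\delta$. On a fixed support of size $K+N$, the Gaussian singular value bounds \cite{DS} show that
\[
(1-\tau)z'\Sigma z\leq\|Gz\|_2^2\leq(1+\tau)z'\Sigma z
\]
for all $z$ with that support, except with probability $2\exp(-m\tau^2/72)$, provided that $m\geq36(K+N)/\tau^2$. There are at most $l^{tK}$ supports. If $C$ is large in terms of $t$ and $\tau$, these inequalities therefore hold on all of them with probability tending to one.

For every $(K+N)$-sparse unit vector $z$, \eqref{phi} and the Cauchy--Schwarz inequality give
\[
1-\rho\leq z'\Sigma z+\frac{(\one'z)^2}{K+N}\leq2.
\]
Moreover,
\[
\frac{2(1-\rho)}{3-\rho}=1-\delta^*,\qquad\frac{4}{3-\rho}=1+\delta^*.
\]
Hence, with probability tending to one, $\delta_{K+N}\leq\delta^*+2\tau<\delta$ and $\|y-Ax\|_2\leq3\sigma/2$. We may round $A$ and $y$ to $O(\log l)$ bits per entry and still have $\delta_{K+N}\leq\delta$ and $\|y-Ax\|_2\leq2\sigma$.

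Run the algorithm with $\varepsilon=2\sigma$. With probability at least $2/3-o(1)$, it returns $\hat x$ with $\|\hat x-x\|_2\leq1/2$. For each fixed $K$, its running time is $O(l^c)$, with $c$ independent of $K$. This contradicts (H2).
\end{proof}

\begin{rem}\label{lowdeg}
The low-degree likelihood ratio supports (H2) in the range of parameters used above. Let $C\geq1$, $K\leq l^{1/4}$ and $m\leq CK\log l$. Consider the likelihood ratio of $m$ spiked samples against $m$ standard Gaussian samples, projected onto the polynomials of degree at most $D$. By the formula in \cite{BKW}, its squared norm is
\[
\E\sum_{0\leq i\leq D/2}\binom{m/2+i-1}{i}\big((1-\sigma^2)\langle x,\tilde x\rangle\big)^{2i},
\]
where $\tilde x$ is an independent copy of $x$. The sum is a truncation of the series of $(1-\zeta)^{-m/2}$, and $(1-\zeta)^{-m/2}\leq\exp(m\zeta)$ for $0\leq\zeta\leq1/2$.

The two supports meet in $j$ points with probability at most $(K^2/l)^j\leq l^{-j/2}$. If $j\leq K/(4C)$, the sum is at most $\exp(mj^2/K^2)\leq l^{j/4}$. For larger $j$, put $\zeta=1/(32C^2)$. The sum is then at most $\zeta^{-D/2}\exp(m\zeta)$, and this is at most $l^{K/(16C)}\leq l^{j/4}$ whenever
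\[
D\leq\frac{K\log l}{16C\log(32C^2)}.
\]
So the squared norm is $1+O(l^{-1/4})$ up to this degree. Polynomials of degree $D$ are a customary proxy for algorithms with running time $\exp(O(D))$, which suggests that time $l^{\Omega(K)}$ is needed. This is evidence for (H2) and does not prove it. We do not know whether Theorem \ref{the4} holds under a worst-case hypothesis such as (H1).
\end{rem}

\end{document}
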